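\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb R}\def\Z{\mathbb Z}\def\I{\mathbb I}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cF{\mathcal F}\def\cN{\mathcal N}
\def\cO{\mathcal O}\def\cP{\mathcal P}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\cT{\mathcal T}\def\cW{\mathcal W}
\def\E{\operatorname{E}}\def\vol{\operatorname{vol}}
\def\sd{\mathbin{\triangle}}

\title{Exact Selection of Polyhedral Regions in Image Response Regression:\\ A Triple-Logarithm Law for the Number of Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaging studies have many voxels and few subjects, and spatial models are meant to let the former make up for the latter. We determine how far this is possible when every voxel of a polyhedral activation region must be labelled correctly. We work in the spatially varying coefficient model on a $D$-dimensional grid of $V$ voxels, with centered random covariates, piecewise H\"older individual deviations, independent sub-Gaussian errors, and a known lower bound on the effect size. For $D\ge3$ we find three sharp thresholds for the number of subjects. Exact selection consistency requires $(1-2/D)\tau\log V$ subjects for all polyhedral regions with distinct, visible bounding hyperplanes, $(D-2)\tau\log\log V$ for all half-spaces, and $(D-2)\tau\log\log\log V$ for Lebesgue almost all such polyhedral regions. Here $\tau$ is an explicit noise-to-signal ratio that does not involve the individual deviations. Below the last threshold, every estimator fails at almost every convex polytope. For $D=2$, any diverging number of subjects is enough. The proofs rest on the geometry of numbers.
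\end{abstract}

\section{Introduction}

The main output of an imaging association study is a map of the voxels at which a covariate has an effect. The map is computed from $N$ subjects and $V$ voxels, and $V$ exceeds $N$ by orders of magnitude. Since subjects are far more costly than voxels, one would like to know how quickly $N$ has to grow with $V$ for the map to be right.

Three features make this question difficult. First, each subject deviates from the common effect by a function with its own jumps, which spatial averaging does not remove. Second, a finer grid locates a boundary better but also puts more voxels next to it. Third, voxels form a lattice. How well they pin down a flat boundary depends on the arithmetic of its slope.

One line of research treats the voxels separately. Sharp thresholds are known for recovering an unstructured support in Gaussian noise \citep{butucea,gao}. When a fixed proportion of the image is active, they call for $4\tau\log V$ subjects, with $\tau$ as in \eqref{eq:tau} below. For a structured family of supports, \citet{krish} bounded the minimax error above and below in terms of the distances between its members, leaving a gap in the constants.

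A second line estimates boundaries or piecewise smooth images under an integrated loss. It covers smooth edges \citep{korostelev,mammen}, polytopes \citep{brunel}, and deep network estimators \citep{imaizumi}. Such a loss allows some voxels to be mislabelled, so these rates do not decide when the map is exactly right.

A third line models many subjects jointly through spatially varying coefficients \citep{zhu,li}. Our starting point is \citet{zhang}, who took the coefficients and the individual deviations to be piecewise smooth on polytopes, fitted them by neural networks, and argued that voxels can then serve as samples. They obtained selection consistency from a bound on the proportion of mislabelled voxels. That bound contains the term $\log(N)^2/N$, so it certifies an error-free map only when $N$ is much larger than $V$.

In this article, we find the number of subjects needed for an error-free map of a polyhedral region, including the constant. The answer depends on which regions the method must handle:
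\begin{center}
\begin{tabular}{ll}
\hline
Regions, $D\ge 3$ & Threshold for $N$\\
\hline
arbitrary sets of voxels (known) & $4\tau\log V$\\
every polyhedral region & $(1-2/D)\,\tau\log V$\\
every half-space & $(D-2)\,\tau\log\log V$\\
almost every polyhedral region & $(D-2)\,\tau\log\log\log V$\\
\hline
\end{tabular}
\end{center}
Polyhedral regions are as in Definition~\ref{def:region}, and the model satisfies Assumptions~\ref{as:noise}--\ref{as:signal}. In the last three rows the region is held fixed as the resolution grows. The last row is our main result. It gives the idea of voxels as samples a strong form, since a triply logarithmic number of subjects suffices outside a null set of regions. It also shows that the idea has a limit: with a smaller constant, no method succeeds on any set of convex polytopes of positive measure. No such limit arises for planar images, or when the error is averaged over a random region. There, any $N\to\infty$ is enough.

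The closest mathematical work concerns integer points in polyhedra \citep{cook,bhl} and teaching sets. The number of grid points that can be switched, one at a time, without leaving the class of half-spaces is at worst of order $(\log V)^{D-2}$ \citep{shevchenko,chirkov}. With a standard testing bound, this already implies a minimax lower bound of order $\log\log V$ for half-spaces. We use a counting theorem of \citet{chirkov} and the number field construction of \citet{bhl}. What we add is a count of the voxels involved in changes of any small size, for general polyhedral regions and for typical ones. We also prove that the number field configuration reappears, on a small scale, often enough to defeat any estimator at almost every polytope.

Section~\ref{sec:model} gives the model and the estimator. Section~\ref{sec:theory} states the thresholds, and Section~\ref{sec:disc} discusses their scope. The Supplementary Materials, which follow the references, contain the proofs.

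\section{Model and Estimation}\label{sec:model}

We begin with the regression model. We then describe the voxels that a good preliminary fit leaves in doubt, and give an algorithm that tests only those.

\subsection{Image response regression on a voxel grid}

Fix $D\ge2$. Let $\cS=[0,1]^D$, $\Lambda_m=m^{-1}\Z^D$ and $\cS_m=\cS\cap\Lambda_m$, so that there are $V=(m+1)^D$ voxels. Following \citet{zhang}, we observe covariates $x_i\in\R^J$ and images
\begin{equation}\label{eq:model}
y_i(s)=x_i^\top\beta(s)+\alpha_i(s)+\epsilon_i(s),\qquad i=1,\dots,N,\quad s\in\cS_m .
\end{equation}
Here $\beta=(\beta_1,\dots,\beta_J)^\top$ is the main effect, $\alpha_i$ is a deterministic individual deviation, and $\epsilon_i$ is the measurement error.

We suppose that $\beta_1\ge\Delta>0$ on a region $\Omega\subset\cS$ and that $\beta_1\le0$ elsewhere. The target is $\cR_m=\Omega\cap\cS_m$. Applying the same method to $-\beta_1$ and to the other coefficients, when they satisfy the same conditions, gives the full sign map. All limits are as $m\to\infty$, with $N=N_m$.

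\subsection{Candidate regions and doubtful voxels}

Let $\cF_m$ be a family of candidate subsets of $\cS_m$. For $\cB\subset\cS_m$ and an integer $k\ge1$, the set of \emph{doubtful voxels} is
\[
\cW(\cB,k)=\bigcup\bigl\{\cA\sd\cB:\ \cA\in\cF_m,\ |\cA\sd\cB|\le k\bigr\},
\]
where $\sd$ is the symmetric difference. If the truth is a candidate and $\cB$ makes at most $k$ errors, then all of them lie in $\cW(\cB,k)$. This is a version of the disagreement region of active learning \citep{hanneke}.

\subsection{Estimation algorithm}\label{sec:alg}

The algorithm has two tuning constants, $\eta\in(0,1/4]$ and an integer $K$.

In Step 1, we split the subjects into groups of sizes $N_1=\lceil\eta N\rceil$ and $N_2=N-N_1$. In group $a$ we regress $y_i(s)$ on $x_i$ by least squares at each voxel, and write $\hat\beta^{(a)}(s)$ for the first coefficient. We set it to zero if the design is singular.

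In Step 2, we fit $\Delta\I_{\cA}$ to $\hat\beta^{(1)}$ by least squares over the candidates. Equivalently,
\begin{equation}\label{eq:pilot}
\tilde\cR\in\operatorname*{arg\,max}_{\cA\in\cF_m}\ \sum_{s\in\cA}\bigl\{\hat\beta^{(1)}(s)-\Delta/2\bigr\}.
\end{equation}

In Step 3, we revisit each $s\in\cW(\tilde\cR,K)$. If $s\notin\tilde\cR$, we add it when $\hat\beta^{(2)}(s)>(1-2\eta)\Delta$. If $s\in\tilde\cR$, we remove it when $\hat\beta^{(2)}(s)<2\eta\Delta$. The result is $\hat\cR_m$.

A nearly exact fit followed by a local correction is a familiar device in community detection \citep{abbe}. The cutoffs in Step 3 favor the current label, because at most $K$ of the doubtful voxels are expected to be wrong. This asymmetry is what gives the sharp constant.

\section{Theory}\label{sec:theory}

We define the regions, list the conditions on the model, and then state the thresholds.

\subsection{Region class}

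\begin{definition}[Polyhedral region]\label{def:region}
Let $Q\ge1$ and $\Phi:\{0,1\}^Q\to\{0,1\}$. For nonconstant affine functions $\theta=(\ell_1,\dots,\ell_Q)\in\R^{Q(D+1)}$, put
\[
\Omega(\theta)=\bigl\{s\in\cS:\ \Phi\bigl(\I\{\ell_1(s)\ge0\},\dots,\I\{\ell_Q(s)\ge0\}\bigr)=1\bigr\}.
\]
The $q$th hyperplane is \emph{visible} if, at some interior point of $\cS$, only $\ell_q$ vanishes and changing the $q$th bit changes the value of $\Phi$. Let $\Theta_\Phi$ be the open set of $\theta$ for which all $Q$ hyperplanes are visible. A \emph{polyhedral region} is a set $\Omega(\theta)$ with $\theta\in\Theta_\Phi$.
\end{definition}

Visibility says that the hyperplanes are distinct and that each carries a piece of the boundary. When $\Phi$ is the conjunction we call the region a \emph{convex polytope}, and a \emph{half-space} if also $Q=1$. Every closed convex polytope with nonempty interior that is a proper subset of $\cS$ arises in this way. Other choices of $\Phi$ give nonconvex and disconnected regions. The indicator of each region is a network with two hidden layers of threshold units. ``Almost every'' refers to Lebesgue measure on $\Theta_\Phi$, for each $Q$ and each $\Phi$ under consideration.

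\subsection{Regularity conditions}

\begin{assumption}\label{as:noise}
The number $J$ is fixed. The $x_i$ are i.i.d.\ with mean zero and finite, positive definite covariance $\Sigma$. The errors are independent of one another and of the covariates, and $\E\exp\{t\epsilon_i(s)\}\le\exp(\sigma^2t^2/2)$ for all real $t$.
\end{assumption}

\begin{assumption}\label{as:dev}
There are constants $K',Q',C_0$ and $\gamma>0$ such that $\alpha_i=\sum_{k=1}^{K'}g_{ik}\I_{P_{ik}}$. Each $P_{ik}$ is an intersection of at most $Q'$ half-spaces, $|g_{ik}|\le C_0$, and $|g_{ik}(s)-g_{ik}(s')|\le C_0\|s-s'\|^\gamma$.
\end{assumption}

\begin{assumption}\label{as:signal}
We have $\beta_1\ge\Delta>0$ on $\Omega$ and $\beta_1\le0$ on $\cS\setminus\Omega$.
\end{assumption}

Assumption~\ref{as:noise} allows the error variance to vary in space. Assumption~\ref{as:dev} is the piecewise smooth model of \citet{zhang}, with uniform bounds on the pieces. The jumps of $\alpha_i$ may exceed $\Delta$ and may coincide with the boundary of $\Omega$. Assumption~\ref{as:signal} is their minimum signal condition, for the positive part of $\beta_1$. We need no smoothness or sparsity of $\beta$.

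The law of $x_i$ and the constants in these assumptions are fixed, and estimators may depend on them. The thresholds involve them only through
\begin{equation}\label{eq:tau}
\tau=2\sigma^2(\Sigma^{-1})_{11}/\Delta^2 .
\end{equation}

\begin{definition}[Exact selection consistency]
The \emph{risk} of an estimator at $\Omega$ is the supremum of $\Pr(\hat\cR_m\ne\Omega\cap\cS_m)$ over the models with region $\Omega$ that satisfy Assumptions~\ref{as:noise}--\ref{as:signal}. The estimator is \emph{consistent at} $\Omega$ if this risk tends to zero.
\end{definition}

All our negative results already hold in the single model
\begin{equation}\label{eq:hard}
\beta=b\,\I_\Omega,\qquad b=\Delta\Sigma^{-1}e_1/(\Sigma^{-1})_{11},\qquad \alpha_i=0,\qquad \epsilon_i(s)\sim \mathrm N(0,\sigma^2),
\end{equation}
where $e_1$ is the first coordinate vector.

\subsection{Sample size thresholds and consistency}

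We start with the main result. In each positive statement below, one estimator serves for all the regions named, and it is not told $Q$ or $\Phi$.

\begin{theorem}[Almost every region]\label{thm:ae}
Let $D\ge3$.
\begin{enumerate}[(a)]
\item If $\liminf N/\log\log\log V>(D-2)\tau$, some estimator is consistent at almost every polyhedral region.
\item If $\limsup N/\log\log\log V<(D-2)\tau$, every estimator is inconsistent at almost every convex polytope.
\end{enumerate}
\end{theorem}

Each logarithm has its own source. For a typical slope, a facet that may change only a few labels is confined to a slab holding at most a power of $\log V$ voxels. This is a Diophantine fact of the same kind as the logarithm laws of \citet{km}. The voxels it can reach lie on a few lattice hyperplanes, and only the nearly extreme ones can change. This leaves of order $(\log\log V)^{D-2}$ doubtful voxels. Finally, testing $\lambda$ voxels costs $\tau\log\lambda$ subjects. Part (b) shows that none of these steps is wasteful.

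If rational and nearly rational slopes must also be handled, the slab can hold a power of $V$ voxels, and one logarithm is lost.

\begin{theorem}[Every half-space]\label{thm:half}
Let $D\ge3$.
\begin{enumerate}[(a)]
\item If $\liminf N/\log\log V>(D-2)\tau$, some estimator is consistent at every half-space.
\item If $\limsup N/\log\log V<(D-2)\tau$, every estimator is inconsistent at a dense set of half-spaces.
\end{enumerate}
\end{theorem}

A second logarithm is lost when facets meet. Two nearly rational facets can be tilted together so as to admit any one voxel along their common ridge.

\begin{theorem}[Every region]\label{thm:all}
Let $D\ge3$.
\begin{enumerate}[(a)]
\item If $\liminf N/\log V>(1-2/D)\tau$, some estimator is consistent at every polyhedral region.
\item If $\limsup N/\log V<(1-2/D)\tau$, then for each $Q\ge D+1$, every estimator is inconsistent at a dense subset of the convex polytopes with $Q$ facets in the interior of $\cS$.
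\end{enumerate}
\end{theorem}

For $D=3$, even this worst case needs only one twelfth of the $4\tau\log V$ subjects required without spatial structure. Our last result gives two settings in which the resolution imposes no growth rate at all.

\begin{theorem}[Planar images and random regions]\label{thm:free}
Suppose only that $N\to\infty$.
\begin{enumerate}[(a)]
\item If $D=2$, some estimator is consistent at every polyhedral region.
\item For any $D\ge2$, there is an estimator whose risk, averaged over any fixed probability density on any $\Theta_\Phi$, tends to zero.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:ae}(b) and~\ref{thm:free}(b) differ as almost sure convergence differs from convergence in probability. At any one high resolution, most regions are easy. Yet below the threshold, almost every fixed convex polytope meets infinitely many resolutions at which a given estimator fails.

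\section{Discussion}\label{sec:disc}

We have determined how many subjects are needed to select a polyhedral activation region exactly. Individual deviations of the kind in Assumption~\ref{as:dev} have no first-order effect on the answer. What matters is the measurement noise, the size of the jump, and the number of voxels that a nearly correct boundary leaves in doubt. This number is bounded in the plane and unbounded in three or more dimensions. Guarantees for image slices therefore need not carry over to volumes.

The results are asymptotic, and a triple logarithm should not be read as a sample size formula for a particular study. They rely on flat boundaries, a true jump, and errors that are independent across voxels. Our estimator searches over candidate regions, and we make no claim about networks trained by stochastic gradient descent. Natural next questions are the thresholds for balls and ellipsoids, and the effect of correlated errors.

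\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bf Supplementary Materials\end{center}

Throughout, $n=D-1$, and $|v|$ is the maximum norm of a vector $v$. The positive constants $c,C$ may change from line to line. They may depend on the fixed model constants and on the fixed neighborhood of parameters being studied, but not on $m$, $N$, $k$ or the scales $L$ and $T$ introduced below.

\section{Lattice preliminaries}

We use three known facts.

\begin{enumerate}[(F1)]
\item \emph{Khinchin's flatness theorem} \citep[see][]{kl}. Let $\Lambda$ be a full-rank lattice in $\R^D$. If the interior of a convex body misses a translate of $\Lambda$, there is a nonzero $u$ in the dual lattice such that $u^\top s$ varies by at most $C(D)$ over the body.
\item \emph{Adapted bases} \citep[Chapter I]{cassels}. If $a_1,\dots,a_d$ are independent vectors of a lattice of rank $d$, the lattice has a basis $b_1,\dots,b_d$ with $b_j\in\sum_{i\le j}[0,1]a_i$. In particular, $a_j$ is an integer combination of $b_1,\dots,b_j$.
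\item \emph{Irreducible points} \citep[Theorem 3]{chirkov}. Let $Y$ be the set of solutions in $\Z^d$ of $q$ weak linear inequalities with real coefficients. If $Y$ lies in a cube of side $H\ge2$, then at most $C(d,q)(\log H)^{d-1}$ points of $Y$ are not midpoints of two other points of $Y$.
\end{enumerate}

Strict inequalities are also allowed in (F3), since $\ell>0$ can be replaced by $\ell\ge\min_Y\ell$.

Call a point $p$ of a set $X\subset\Lambda$ \emph{$k$-extreme} if there is no nonzero $v\in\Lambda$ with both $p+kv$ and $p-kv$ in $X$.

\begin{lemma}\label{lem:extreme}
Let $X$ be the set of points of $\Lambda$ that lie on a given hyperplane and satisfy $q$ linear inequalities. Suppose that, in some basis of $\Lambda$, all differences of points of $X$ have coordinates bounded by $H\ge2$. Then $X$ has at most $C(D,q)k^D(\log H)^{D-2}$ points that are $k$-extreme.
\end{lemma}

\begin{proof}
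Identify $\Lambda$ with $\Z^D$ using that basis. There are $k^D$ residue classes modulo $k$. Fix one that contains a point $p_0\in X$, and let $Y=\{v\in\Z^D:p_0+kv\in X\}$. The $k$-extreme points in this class correspond to points of $Y$ that are not midpoints. The set $Y$ spans a subspace of dimension $d\le D-1$, and consists of the integer points of that subspace that satisfy $q$ inequalities.

If $d\le1$, there are at most two such points. Otherwise, apply (F2) to $d$ independent elements of $Y$. The integer points of the subspace then have a basis of vectors of norm at most $DH$. By Cramer's rule, with a nonzero integer minor as denominator, the points of $Y$ have coordinates at most $CH^D$ in this basis. Now apply (F3).
\end{proof}

\section{Analysis of the algorithm}

We say that the families $\cF_m$ have \emph{ambiguity} $\lambda_m\ge1$ if, for some $C$ and all large $m$:
\begin{enumerate}[(i)]
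\item $\cF_m$ has at most $C(w+1)^C$ distinct intersections with any set of $w$ voxels;
\item $|\cW(\cB,k)|\le Ck^C\lambda_m$ for all $\cB\subset\cS_m$ and $1\le k\le\log m$.
\end{enumerate}
Both properties are preserved under finite unions of families.

\begin{proposition}\label{prop:alg}
Suppose that $\cF_m$ has ambiguity $\lambda_m$, that $N\to\infty$, and that $N\ge(1+\rho)\tau\log\lambda_m$ for some $\rho>0$ and all large $m$. Then, for suitable constants $\eta$ and $K$, the algorithm of Section~\ref{sec:alg} satisfies $\Pr(\hat\cR_m\ne\cR_m)\to0$. The convergence is uniform over the models that satisfy Assumptions~\ref{as:noise}--\ref{as:signal} and have $\cR_m\in\cF_m$.
\end{proposition}

\begin{proof}
\emph{Individual deviations.} Partition $\cS$ by a mesh of side $1/N$ and by the signs of the at most $NK'Q'$ affine functions that define the $P_{ik}$. There are at most $CN^{2D}$ cells, and every $\alpha_i$ varies by at most $CN^{-\gamma}$ on each. Choose one point in each cell. Symmetrization and the maximal inequality for finitely many Rademacher sums give, for each $j$,
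\[
\E\sup_{s\in\cS}\Bigl|\frac1N\sum_{i}x_{ij}\alpha_i(s)\Bigr|
\le \frac{C\sqrt{\log N}}{N}\,\E\Bigl(\sum_i x_{ij}^2\Bigr)^{1/2}+CN^{-\gamma}\longrightarrow0 .
\]
The same argument applies within each group.

Let $X_a$ be the design matrix of group $a$, so that $X_a^\top X_a/N_a\to\Sigma$ in probability. On an event that depends only on the covariates and has probability tending to one, we have
\[
\{(X_a^\top X_a)^{-1}\}_{11}\le(1+\eta)(\Sigma^{-1})_{11}/N_a,\qquad
|\hat\beta^{(a)}(s)-\beta_1(s)-\xi_a(s)|\le\eta\Delta
\]
for both groups and all voxels. Here $\xi_a(s)$ is the contribution of the errors. Condition on covariates in this event. The $\xi_a(s)$ are then independent and sub-Gaussian with variance proxy $(1+\eta)\tau\Delta^2/(2N_a)$. Hence, for any $k$ distinct voxels, any fixed signs and any $t>0$,
\begin{equation}\label{eq:tail}
\Pr\Bigl\{\sum\pm\xi_a(s)\ge kt\Delta\Bigr\}\le\exp\Bigl\{-\frac{kt^2N_a}{(1+\eta)\tau}\Bigr\}.
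\end{equation}
Fix $\eta\le1/4$ so small that $(1-3\eta)^2(1-2\eta)/(1+\eta)\ge(1+\rho/2)/(1+\rho)$.

\emph{The preliminary fit.} A candidate that differs from $\cR_m$ at $k$ voxels can match its score in \eqref{eq:pilot} only if the event in \eqref{eq:tail} occurs with $a=1$ and $t=1/4$. This has probability at most $\exp\{-k\eta N/(20\tau)\}$. Such a candidate is determined by its intersection with $\cW(\cR_m,k)$. For $k\le\log m$ there are therefore at most $C_1(k\lambda_m)^{C_1}$ of them, where $C_1$ does not depend on $K$. Also $|\cF_m|\le Cm^C$. Take $K\ge40C_1/\eta$. Since $\log\lambda_m\le N/\tau$,
\[
\Pr(|\tilde\cR\sd\cR_m|>K)\le C_1\sum_{k>K}k^{C_1}e^{-k\eta N/(40\tau)}+Cm^{C-\eta N/(20\tau)}\longrightarrow0 .
\]

\emph{The correction.} Condition also on the first group, and suppose $|\tilde\cR\sd\cR_m|\le K$. All wrong labels lie in $\cW(\tilde\cR,K)$, which has at most $C\lambda_m$ elements. A wrong label survives Step 3 only if $|\xi_2(s)|\ge\eta\Delta$. A correct label is changed only if $|\xi_2(s)|\ge(1-3\eta)\Delta$. For large $N$ we have $N_2\ge(1-2\eta)N$. By \eqref{eq:tail}, the probability of any error is at most
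\[
2Ke^{-cN}+C\lambda_m\exp\Bigl\{-\frac{(1+\rho/2)N}{(1+\rho)\tau}\Bigr\}
\le 2Ke^{-cN}+C\exp\Bigl\{-\frac{\rho N}{2(1+\rho)\tau}\Bigr\}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Counting doubtful voxels}

\subsection{Charts and typical parameters}

Fix $\Phi$ and $\theta^\circ\in\Theta_\Phi$. For each $q$, choose a coordinate $z$ on which $\ell_q^\circ$ depends, and write $s=(x,z)$ with $x\in\R^n$. This splitting depends on $q$. After a positive rescaling, every nearby $\ell_q$ has the form $\pm\{z-h_q(x)\}$, with a fixed sign and with $h_q$ affine. We use $(h_1,\dots,h_Q)\in\R^{QD}$ as the parameter, and write $\cR_m(\theta)=\Omega(\theta)\cap\cS_m$.

A \emph{chart} is a bounded open neighborhood $\cN$ of $\theta^\circ$ in these parameters that is small enough for the following to hold.
\begin{enumerate}[(C1)]
\item For each $q$ there are a cube $X_q\subset\R^n$ and an interval $I_q$ with $X_q\times I_q\subset\cS$, such that $h_q(X_q)\subset I_q$ for all $\theta\in\cN$. On $X_q\times I_q$ the other bits are constant, with the same values for all $\theta\in\cN$, and changing the $q$th bit changes $\Phi$.
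\item For each $q\ne r$, one of two things holds throughout $\cN$. Either a fixed $2\times2$ minor of the gradients of $\ell_q,\ell_r$ is at least $c$ in absolute value, or $|\ell_q|+|\ell_r|\ge c$ on $\cS$.
\end{enumerate}
Visibility gives (C1). It also makes the hyperplanes distinct, which gives (C2). Countably many charts cover all $\Theta_\Phi$, for all $Q$ and $\Phi$.

Let $L=L_m\to\infty$ with $L\le\log m$. Call $\theta\in\cN$ \emph{typical at resolution $m$} if:
\begin{enumerate}[(T1)]
\item for each $q$, no nonzero $(u',u_0)\in\Z^n\times\Z$ has $|u'+u_0\nabla h_q|\le L/m$ and $|u_0|\le m^nL^{-D-1}$;
\item no voxel satisfies $|\ell_q(s)|\le m^{1/4-D}$ for two values of $q$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
The parameters in $\cN$ that are not typical at resolution $m$ have measure at most $C(L^{-2}+m^{-3/2})$. If $L=\log m$, almost every $\theta\in\cN$ is typical at all large resolutions.
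\end{lemma}

\begin{proof}
In (T1), $u_0=0$ is impossible because $L<m$. For each $u_0\ne0$, the slopes that satisfy the first inequality for some $u'$ have measure at most $C(L/m)^n$. Summing over $u_0$ gives $CL^{-2}$. For (T2), integrate over the two intercepts and sum over voxels. This gives $CVm^{1/2-2D}\le Cm^{-3/2}$, which is summable in $m$.

Now let $L=\log m$. If (T1) fails for some $m\in[2^j,2^{j+1})$, then $|u'+u_0\nabla h_q|\le Cj2^{-j}$ for some $u'$ and some $0<|u_0|\le C2^{jn}j^{-D-1}$. This has measure at most $Cj^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{The counting bound}

\begin{proposition}\label{prop:count}
Let $\cN$ be a chart.
\begin{enumerate}[(a)]
\item The family $\{\cR_m(\theta):\theta\in\cN\}$ has ambiguity $m^{D-2}$.
\item If $Q=1$, it has ambiguity $(\log m)^{D-2}$.
\item Its subfamily given by the parameters typical at resolution $m$ has ambiguity $(\log L)^{D-2}$.
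\end{enumerate}
\end{proposition}

\begin{proof}
Half-spaces have VC dimension $D+1$. By Sauer's lemma, property (i) holds with the bound $(w+1)^{Q(D+1)}$.

For (ii), if a candidate $\cA$ differs from $\cB$ at no more than $k$ voxels, then $\cW(\cB,k)\subset(\cA\sd\cB)\cup\cW(\cA,2k)$. So it suffices to treat $\cB=\cR_m(\theta)$ and $k\le2\log m$, with $\theta$ typical in case (c). Call $\theta'\in\cN$ a \emph{competitor} if $|\cR_m(\theta')\sd\cR_m(\theta)|\le k$. Define
\[
\delta_q=\sup_{\text{competitors }\theta'}\ \sup_{\cS}|\ell_q'-\ell_q|,\qquad
\cT_q=\{s\in\cS:|\ell_q(s)|\le\delta_q\}.
\]
We have $\delta_q>0$, since adding a small positive constant to $\ell_q$ changes no voxel. A competitor can change the $q$th bit only inside the slab $\cT_q$.

\emph{Step 1: the voxels of each slab lie on few hyperplanes.} Choose a competitor with $\sup_\cS|\ell'_q-\ell_q|\ge\delta_q/2$. All norms on affine functions are equivalent. Hence $|h'_q-h_q|$ reaches $c\delta_q$ on $X_q$, and the gradient of $h'_q-h_q$ is at most $C\delta_q$. So $X_q$ contains a cube $X'$ of side $c$ on which $h'_q-h_q$ has constant sign and absolute value at least $c\delta_q$.

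By (C1), every voxel strictly between the two graphs over $X'$ changes its label. With the appropriate sign, the parallelepiped $\{x\in X',\ 0<\pm(z-h_q(x))<c\delta_q\}$ thus contains at most $k$ points of $\Lambda_m$. Cut it into $k+1$ equal layers parallel to the graph of $h_q$. One layer has no lattice point in its interior.

The dual lattice of $\Lambda_m$ is $m\Z^D$, and for $u=(u',u_0)$ we have
\[
u^\top s=(u'+u_0\nabla h_q)^\top x+u_0\{z-h_q(x)\}+u_0h_q(0).
\]
So (F1) gives a nonzero $u\in\Z^D$ with
\begin{equation}\label{eq:flat}
m|u'+u_0\nabla h_q|\le C,\qquad m|u_0|\delta_q\le Ck .
\end{equation}
For large $m$ the first inequality forces $u_0\ne0$, so $\delta_q\le Ck/m$. The function $mu^\top s$ is an integer at voxels, and by \eqref{eq:flat} it varies by at most $Ck$ on $\cT_q$. The voxels of $\cT_q$ therefore lie on at most $Ck$ hyperplanes. In case (c), (T1) and \eqref{eq:flat} give $|u_0|>m^nL^{-D-1}$. For large $m$ this yields
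\begin{equation}\label{eq:thin}
\delta_q\le\bar\delta:=kL^{D+2}m^{-D}.
\end{equation}

\emph{Step 2: voxels in two slabs.} There are none in case (b). In case (c) there are none for large $m$, by \eqref{eq:thin} and (T2). In case (a), use (C2). Either the two slabs are disjoint for large $m$, or fixing $D-2$ suitable coordinates confines the other two to a square of side $Ck/m$. The total is at most $Ck^2m^{D-2}$.

\emph{Step 3: voxels in one slab.} Suppose a competitor $\theta'$ changes the label of a voxel $p$ that lies in $\cT_q$ and in no other slab. Let $P$ be the set of points of $\cT_q$ that lie in no other slab and have the same bits as $p$ under $\theta$. It is convex and is defined by a bounded number of linear inequalities. For each $q$ there are at most $2^Q$ such sets.

On $P$, the competitor changes no bit other than the $q$th. Hence every voxel of $P$ at which $\I\{\ell'_q\ge0\}$ has the same value as at $p$ also changes its label. Suppose that $p\pm kv\in P$ for some nonzero $v\in\Lambda_m$. The function $\ell'_q$ is monotone along this line. Replacing $v$ by $-v$ if needed, all of $p,p+v,\dots,p+kv$ change their labels. These are $k+1$ voxels, a contradiction.

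Thus $p$ is $k$-extreme in $P\cap\Lambda_m$. It remains so in the intersection of this set with the hyperplane from Step 1 that contains $p$. By Lemma~\ref{lem:extreme}, the number of such voxels is at most
\begin{equation}\label{eq:one}
Ck^{D+1}(\log H)^{D-2},
\end{equation}
provided that for each $q$, the differences of voxels of $\cT_q$ have coordinates at most $H$ in some basis of $\Lambda_m$. The standard basis gives $H=m$. This proves (a) and (b).

\emph{Step 4: a better basis in the typical case.} By \eqref{eq:thin}, these differences lie in
\[
\Xi=\{(x,z):|x|\le1,\ |z-\nabla h_q^\top x|\le2\bar\delta\}.
\]
Every translate of $\Xi/(8D)$ meets $\Lambda_m$. Otherwise (F1) would give a nonzero $u$ with $m|u'+u_0\nabla h_q|\le C$ and $m|u_0|\bar\delta\le C$, which contradicts (T1) for large $m$.

Use linear coordinates in which $\Xi=[-1,1]^D$, and center such a translate at half of each coordinate vector. The resulting $D$ lattice vectors lie in $\Xi$. Their matrix is strictly diagonally dominant, so they are independent. By (F2), $\Lambda_m$ has a basis contained in $D\Xi$. By Cramer's rule, every vector of $\Lambda_m\cap\Xi$ has coordinates at most $Cm^D\vol(\Xi)\le CkL^{D+2}$ in this basis. Taking this as $H$ in \eqref{eq:one} proves (c).
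\end{proof}

\section{Proofs of the positive results}

Enumerate a countable cover by charts. Let $\cF_m^{(r)}$ be the union, over the first $r$ charts, of the families specified in the following table.
\begin{center}
\begin{tabular}{lll}
\hline
Result & Parameters used & Ambiguity $\lambda_m$\\
\hline
Theorem~\ref{thm:ae}(a) & typical, $L=\log m$ & $(\log\log m)^{D-2}$\\
Theorem~\ref{thm:half}(a) & all, in charts with $Q=1$ & $(\log m)^{D-2}$\\
Theorems~\ref{thm:all}(a) and~\ref{thm:free}(a) & all & $m^{D-2}$\\
Theorem~\ref{thm:free}(b) & typical, $L=\min(N,\log m)$ & $(\log L)^{D-2}$\\
\hline
\end{tabular}
\end{center}
The last column comes from Proposition~\ref{prop:count}. Since $\log V\sim D\log m$, the hypothesis of each theorem implies that of Proposition~\ref{prop:alg}. For each fixed $r$ we thus have an estimator whose largest error probability $p_r(m)$, over models with $\cR_m\in\cF_m^{(r)}$, tends to zero. Choose $r(m)\to\infty$ so slowly that $p_{r(m)}(m)\to0$, and use the corresponding estimator at resolution $m$.

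Each fixed parameter lies in one of the first $r(m)$ charts for large $m$. This proves Theorems~\ref{thm:half}(a), \ref{thm:all}(a) and~\ref{thm:free}(a). By Lemma~\ref{lem:typical}, almost every parameter is also eventually typical when $L=\log m$, which proves Theorem~\ref{thm:ae}(a).

For Theorem~\ref{thm:free}(b), finitely many charts carry all but an arbitrarily small part of the given density. In each of them, the mass of the atypical parameters tends to zero, by Lemma~\ref{lem:typical} and absolute continuity. \qed

\section{Proofs of the negative results}

In this section $D\ge3$, the data follow \eqref{eq:hard}, and an arbitrary estimator is fixed. The law $P_{\cA}$ of the data depends on the region only through $\cA=\Omega\cap\cS_m$. For each $m_0$, let $E(m_0)$ be the set of parameters at which the estimator is correct with probability at least $1/2$ for every $m\ge m_0$. These sets are Borel, and their union contains every parameter at which the estimator is consistent.

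\subsection{A testing bound}

A \emph{star of size $t$} is a collection of distinct sets $\cA_1,\dots,\cA_t\subset\cS_m$, each of which differs from a common set $\cB$ at exactly one voxel.

\begin{lemma}\label{lem:star}
For each $\rho\in(0,1)$ there is $t_0$ with the following property. If $t\ge t_0$ and $N\le(1-\rho)\tau\log t$, then every star of size $t$ has a member $\cA_j$ with $P_{\cA_j}(\hat\cR_m=\cA_j)<1/2$.
\end{lemma}

\begin{proof}
Let $\mu_N^2=\sum_{i\le N}(x_i^\top b)^2/\sigma^2$. Each summand has mean $2/\tau$. Under $P_{\cA_j}$, the variable $\log(dP_{\cA_j}/dP_\cB)$ has the law of $\mu_N^2/2+\mu_NZ$, with $Z$ an independent standard normal variable. Split according to whether the likelihood ratio exceeds $t^{1-\rho/2}$. The events $\{\hat\cR_m=\cA_j\}$ are disjoint, so with $N'=\lfloor(1-\rho)\tau\log t\rfloor\ge N$,
\[
\frac1t\sum_jP_{\cA_j}(\hat\cR_m=\cA_j)\le t^{-\rho/2}+\Pr\bigl\{\mu_{N'}^2/2+\mu_{N'}|Z|>(1-\rho/2)\log t\bigr\}.
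\]
By the law of large numbers, $\mu_{N'}^2/(2\log t)\to1-\rho$ in probability. The right side therefore tends to zero as $t\to\infty$.
\end{proof}

\subsection{Stars along a ridge: proof of Theorem~\ref{thm:all}(b)}

Two half-spaces can isolate any one grid point, a fact familiar from work on teaching sets \citep{zamaraeva}. We use it inside a ridge.

Let $U$ be a nonempty open set of parameters of convex polytopes in the interior of $\cS$. Take one of these polytopes and a point $s^\circ$ in the relative interior of a face of dimension $D-2$. Exactly two of the functions vanish at $s^\circ$, say $\ell_1$ and $\ell_2$. Perturb within $U$ so that $\ell_1,\ell_2$ have independent rational gradients and still vanish at $s^\circ$. Perturb the other functions so that they vanish at no rational point and remain positive on a ball in $\cS$ around $s^\circ$.

For large $m$, translate $\ell_1,\ell_2$ so that both vanish at a voxel nearest to $s^\circ$. The parameter stays in $U$. The common kernel of their gradients contains an integer lattice of rank $D-2$. So the ball contains $t\ge cm^{D-2}$ voxels at which $\ell_1=\ell_2=0$.

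Let $p$ be one of them, and let $\varphi$ be an affine function that vanishes at $p$ and at no other voxel. For small $e>0$, put
\[
\ell_1'=\ell_1-e\ell_2+e^2\varphi+e^3,\qquad \ell_2'=\ell_2-e\ell_1-e^2\varphi+e^3 .
\]
Neither function vanishes at any voxel. We check which voxels make both positive.
\begin{itemize}
\item A voxel with $\ell_1>0$ and $\ell_2>0$ does. A voxel with $\ell_1<0$ or $\ell_2<0$ does not.
\item If $\ell_1=0<\ell_2$, then $\ell'_1<0$. If $\ell_2=0<\ell_1$, then $\ell'_2<0$.
\item If $\ell_1=\ell_2=0$, both are positive exactly when $\varphi=0$, that is, at $p$.
\end{itemize}
The new polytope thus has voxel set $\cB\cup\{p\}$, where $\cB=\{s\in\cS_m:\ell_q(s)>0\text{ for all }q\}$. So does every parameter in some open subset of $U$.

As $p$ varies, these sets form a star with $\log t\ge(1-2/D)\log V-C$. For large $m$, Lemma~\ref{lem:star} shows that one of the open subsets misses $E(m_0)$. Hence each $E(m_0)$ is nowhere dense. By Baire's theorem, the complement of their union is dense. \qed

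\subsection{Stars at a corner}

Now one facet moves and the others stay fixed. Let $\cP=\cS\cap\{\ell_2,\dots,\ell_Q\ge0\}$, with $\cP=\cS$ if $Q=1$. Suppose that $\cP$ is a simple polytope, and that the hyperplane $\ell_1=0$ meets its interior and contains none of its vertices. The hyperplane then crosses an edge of $\cP$, and this edge lies in exactly $n$ facets.

Choose affine coordinates $(x,z)\in\R^n\times\R$, with origin at the crossing point, such that $\cP\subset\{x\ge0\}$, with equality near the origin. Orient $z$ so that nearby half-spaces $\{\ell_1\ge0\}$ have the form $\{z\le h(x)\}$. Identify $h$ with $(\nabla h,h(0))\in\R^D$, and let $\cR_m(h)$ be the set of voxels of $\cP$ with $z\le h(x)$.

There are $r_0>0$ and a bounded open neighborhood $\cO$ of the given hyperplane such that $(x,h(x))\in\cP$ whenever $x\in[0,r_0]^n$ and $h$ is within $r_0$ of $\cO$. In these coordinates, $\Lambda_m$ is a translate of $m^{-1}\Gamma$ for a fixed lattice $\Gamma$.

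\begin{proposition}\label{prop:corner}
Let $A=D(2D+3)+1$. Let $T$ be a sufficiently large integer with $T\le m^{1/(2A)}$, and put
\[
\delta=T^Am^{-D},\qquad r=T^{-3}m^{-D}.
\]
For all $h_0\in\cO$ outside a set of measure at most $C/T$, the set $\{h:|h-h_0|\le\delta/4\}$ contains at least $c(\log T)^{D-2}$ cubes of side $r$ with the following property. The set $\cR_m(h)$ is constant on each cube, and its values on the different cubes form a star.
\end{proposition}

\begin{proof}
As in \citet{bhl}, fix a totally real number field of degree $n$. Embed its ring of integers as a lattice $M\subset\R^n$ by the $n$ real embeddings, and fix a basis $w_1,\dots,w_n$ of $M$. Every nonzero $y\in M$ has $\prod_i|y_i|\ge1$. We shall find a lattice hyperplane near $h_0$ whose lattice points project to a nearly exact copy of $M/T$.

\emph{Step 1: the exceptional set.} Put $\zeta=T^{-2n-5}$, so that $\delta=T(m\zeta)^{-D}$. Use the rescaled height $\bar z=\{z-h_0(x)\}/\delta$. Call $h_0$ \emph{regular} if every cube of side $\zeta$ in the coordinates $(x,\bar z)$ meets $\Lambda_m$.

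If $h_0$ is not regular, (F1) gives a nonzero $u=(u',u_0)$ in the dual lattice of $\Gamma$ with
\[
m\zeta|u'+u_0\nabla h_0|\le C,\qquad m\zeta\delta|u_0|\le C .
\]
We have $|u|\ge c$ and $m\zeta\ge m^{1/2}$, and $\nabla h_0$ is bounded. The first inequality therefore implies $|u|\le C|u_0|$. For a given $u$, it holds on a subset of $\cO$ of measure at most $C(m\zeta|u|)^{-n}$. In a lattice of rank $n+1$, the sum of $|u|^{-n}$ over $0<|u|\le B$ is at most $CB$. Taking $B=C/(m\zeta\delta)$, the parameters that are not regular have measure at most $C(m\zeta)^{-D}\delta^{-1}=C/T$. From now on, $h_0$ is regular.

\emph{Step 2: a lattice hyperplane of prescribed shape.} We approximate given vectors by part of a lattice basis, in the manner of \citet{davenport} and \citet{paz}. Work in the coordinates $(x,\bar z)$, and put $G=T^{n+2}$. By regularity, the lattice of differences of $\Lambda_m$ contains vectors $a_j$ within $\zeta$ of $(w_j,0)/(TG)$ for $j\le n$, and a vector $a_D$ within $\zeta$ of $(0,1)/(TG)$. They are independent for large $T$.

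Let $b_1,\dots,b_D$ be the basis given by (F2), so that $|b_j|\le CT^{-n-3}$. Define
\[
v_j=Ga_j+b_{j+1},\qquad j=1,\dots,n .
\]
Then $|v_j-(w_j,0)/T|\le CT^{-n-3}$. The system $b_1,v_1,\dots,v_n$ is obtained from $b_1,\dots,b_D$ by an integer triangular matrix with unit diagonal. So it is also a basis.

Choose $v_0\in\Lambda_m$ within $\zeta$ of $(-T^{-n-1}\mathbf 1,0)$, where $\mathbf 1=(1,\dots,1)$. For $y=\sum_jk_jw_j\in\R^n$, put $p(y)=v_0+\sum_jk_jv_j$. Let $\psi(y)$ be $T$ times the $x$-coordinate of $p(y)$. Then $\psi$ is affine, and
\begin{equation}\label{eq:psi}
\psi(y)=y-T^{-n}\mathbf 1+O\{T^{-n-2}(1+|y|)\}.
\end{equation}
The $\bar z$-coordinate of $p(y)$ is $O\{T^{-n-3}(1+|y|)\}$. So the image of $p$ is a graph $z=h_*(x)$, with $|h_*-h_0|\le C\delta T^{-n-2}\le\delta/8$.

Since $v_1,\dots,v_n$ are part of a basis, the points of $\Lambda_m$ on this graph are exactly the $p(y)$ with $y\in M$. Their projection to $x$ has covolume of order $T^{-n}$. In the coordinates $(x,z)$, the covolume of $\Lambda_m$ is of order $m^{-D}$. The ratio is the vertical spacing of the parallel lattice hyperplanes. Hence all other points of $\Lambda_m$ satisfy
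\begin{equation}\label{eq:gap}
|z-h_*(x)|\ge cT^nm^{-D}\ge m^{-D}.
\end{equation}

\emph{Step 3: the voxels on this hyperplane.} Suppose $y\in M$ and $p(y)\in\cP$. Then $\psi(y)\ge0$ and $|y|\le CT$. By \eqref{eq:psi}, $\psi(0)$ has negative coordinates, so $y\ne0$. It follows that $|y_i|\ge cT^{1-n}$ for every $i$. Since $|\psi(y)-y|\le CT^{-n}$, all coordinates of $y$ are positive.

Consider the totally positive units $\nu\in M$ whose coordinates all lie in $[T^{-1/2},T^{1/2}]$. By Dirichlet's unit theorem, the logarithms of the totally positive units form a lattice of rank $n-1$. So there are at least $c(\log T)^{D-2}$ such $\nu$. For each of them, the $x$-coordinate of $p(\nu)$ lies in $[0,r_0]^n$. Thus $p(\nu)$ is a voxel of $\cR_m(h_*)$.

Define $f_\nu(y)=\sum_iy_i/\nu_i-n-1/2$. For $y\in M$, the sum is the trace of the algebraic integer $y/\nu$, and so is an integer. If $y$ has positive coordinates, the inequality of arithmetic and geometric means shows that this trace is at least $n$, with equality only for $y=\nu$. Therefore
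\begin{equation}\label{eq:sep}
f_\nu(\nu)=-\tfrac12,\qquad f_\nu(y)\ge\tfrac12\quad\text{for all other }y\in M\text{ with }p(y)\in\cP .
\end{equation}

\emph{Step 4: removing one voxel.} Put
\[
h_\nu(x)=h_*(x)+m^{-D}T^{-2}f_\nu\{\psi^{-1}(Tx)\}.
\]
The affine function $f_\nu\{\psi^{-1}(Tx)\}$ has coefficients $O(T^{3/2})$, so $|h_\nu-h_*|\le Cm^{-D}T^{-1/2}$. Let $h$ lie in the cube of side $r$ centered at $h_\nu$. For large $T$ we have $|h-h_0|\le\delta/4$, and on $\cP$,
\[
|h(x)-h_*(x)|<m^{-D},\qquad |h(x)-h_\nu(x)|<m^{-D}T^{-2}/2 .
\]
By the first bound and \eqref{eq:gap}, no voxel off the graph of $h_*$ changes its label. By the second bound and \eqref{eq:sep}, the only voxel on the graph that changes is $p(\nu)$. So $\cR_m(h)=\cR_m(h_*)\setminus\{p(\nu)\}$, and these sets form the required star.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}(b)}

Take $\cP=\cS$ and $T=\lfloor m^{1/(2A)}\rfloor$. The stars of Proposition~\ref{prop:corner} have size $t$ with $\log t\ge(D-2)\log\log V-C$.

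Let $U\subset\cO$ be open and nonempty. For large $m$ there is a regular $h_0$ whose $\delta/4$-neighborhood lies in $U$. By Lemma~\ref{lem:star}, one of its cubes misses $E(m_0)$. So every $E(m_0)$ is nowhere dense in $\cO$, and Baire's theorem gives a dense subset of $\cO$ on which the estimator is inconsistent. The hyperplanes that avoid the vertices of $\cS$ are dense, and each has such a neighborhood $\cO$. \qed

\subsection{Proof of Theorem~\ref{thm:ae}(b)}

For almost every $(\ell_2,\dots,\ell_Q)$, the polytope $\cP$ is empty or simple. Almost every hyperplane avoids its vertices. Those that also meet its interior are covered by countably many neighborhoods $\cO$. By Fubini's theorem, it suffices to fix $\cP$, $\cO$ and $m_0$, and to show that the $h\in\cO$ that give parameters in $E(m_0)$ form a null set. Suppose instead that this set contains a compact set $E$ with $\vol(E)>0$.

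Apply Proposition~\ref{prop:corner} with
\[
m_j=2^{j^2},\qquad T_j=\bigl\lfloor j^{1/\{D(A+3)\}}\bigr\rfloor ,
\]
and write $\delta_j,r_j$ for the corresponding lengths. For large $j$,
\begin{equation}\label{eq:scales}
(r_j/\delta_j)^D=T_j^{-D(A+3)}\ge1/j,\qquad \delta_{j+1}<r_j/4 .
\end{equation}
The stars have size $t_j$ with $\log t_j\ge(D-2)\log\log j-C$. At resolution $m_j$ we also have $\log\log\log V=\log\log j+O(1)$. The hypothesis on $N$ thus allows us to apply Lemma~\ref{lem:star} for all large $j$. It follows that within distance $\delta_j/4$ of each regular $h_0$, there is a cube of side $r_j$ that misses $E$.

Since $T_j\to\infty$, the regular points of $E$ have measure at least $\vol(E)/2$ for large $j$. Choose a maximal set of them with mutual distances greater than $\delta_j$. It has at least $c\vol(E)\delta_j^{-D}$ elements, and the cubes attached to these elements are disjoint. Shrink each cube by one half about its center. The shrunken cubes lie in
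\[
E_j=\{h\in\R^D:\ r_j/4\le\operatorname{dist}(h,E)\le\delta_j\}.
\]
By the first part of \eqref{eq:scales},
\[
\vol(E_j)\ge c\vol(E)(r_j/\delta_j)^D\ge c\vol(E)/j .
\]
By the second part, the sets $E_j$ are disjoint for large $j$. They lie in a bounded set, yet the sum of their volumes diverges. This contradiction proves the theorem. \qed

\end{document}
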